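# Instance-Wise Online Model Selection: Carrying Static Regret Guarantees over to Tracking via Deferred Settlement

Claude

*Autonomous unpublished manuscript*

## Abstract

On a drifting data stream, a learner should do about as well in each regime as the algorithm and learning rate that suit that regime best. Unless the losses are curved, known ways of combining restarted algorithms add a term that grows like the square root of a regime's length or variance. This term erases the advantage of an aggressive algorithm on easy data. We remove it. Given any $N$ online algorithms for any full-information problem with bounded losses, we construct a learner whose regret on every partition of $T$ rounds is $O(\log(NT))\sum_s(1+r_s)$. Here $r_s$ is the largest static regret that the best algorithm for segment $s$ actually incurs on a window inside that segment. Thus every comparator-independent static guarantee that holds on these windows extends to tracking, however fast its rate. The main tool is a multi-scale weighting rule that stays stable when gains are recorded with delay. We also prove that the logarithmic factor is optimal, and that three natural strengthenings of the bound require polynomial factors.

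## 1 Introduction

Predictive systems that run for a long time meet data whose distribution changes without notice [13]. Online model selection (OMS) responds by reweighting candidate models as their losses arrive [15, 18]. Its performance depends on how aggressively the weights move. A large learning rate is excellent in one regime and disastrous in the next, and the learner is not told where the regimes begin.

Tuning-free algorithms address this problem by matching the regret *bound* of a tuned algorithm. Chen, Luo, and Wei [6] obtain $O(S\log(KT)+\sum_s\sqrt{Q_s\log(KT)})$ for $K$ experts and $S$ segments, where $Q_s$ is the squared error in predicting the comparator's losses on segment $s$. Takemura, Matsuno, and Sakuma [26] observe that the small learning rates behind this bound cause a long adaptation lag. They admit rates of order $T$ under a safeguard, and they improve the first term when suitable rates survive it. Their work suggests a more ambitious goal: to match the regret that the best learning rate, or the best algorithm of any kind, *actually attains* in each regime. This regret can be constant even when $Q_s$ is linear in the length of the regime.

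Existing reductions from static regret to tracking fall short of this goal. They run restarted copies of a base algorithm and pay the regret of an aggregator over the copies. The aggregator costs $O(\log T)$ per segment for exp-concave losses [14]. For general losses, the guarantees carry a term of order at least $\sqrt{|I|}$ on a segment $I$ [10, 17, 22]. Other kinds of easy data have therefore been treated one at a time [9, 21, 28]. For example, Warmuth and Koolen [27] asked how to exploit easy segments while remaining robust, and the known answers address stochastic segments or protect one designated algorithm [21, 24].

Guarantees that are multiplicative in the regret are known when the comparator is fixed. FlipFlop is within a constant factor of follow-the-leader [11]. Koolen, van Erven, and Grünwald [19] compete with a range of learning rates up to polylogarithmic factors. Bhaskara et al. [2] attain the smallest of $N$ monotone regret bounds up to a factor $O(\log N)$. These methods abandon an algorithm once it exhausts a budget against a single benchmark. In tracking, every partition defines its own benchmark, and a restart that one partition requires is a pure loss against another.

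We obtain a multiplicative guarantee for all partitions at once. For any $N$ algorithms and any losses in $[0,1]$, our learner satisfies

$$
\text{regret on } I_1,\dots,I_S\;\le\;O(\log(NT))\sum_{s=1}^S\Big(1+\min_{j\in[N]}r^j(I_s)\Big),
$$

where $r^j(I)$ is the largest static regret of a fresh copy of algorithm $j$ on a window inside $I$. The learner needs no regret bound for the algorithms, no curvature, and no change points. A refined version has leading constant arbitrarily close to one.

It follows that tracking is at most logarithmically harder than static learning in every bounded full-information problem. It also follows that a reckless algorithm can be used safely. A regime in which it has constant regret on every window contributes $O(\log(NT))$, however badly it behaves elsewhere. To our knowledge, this is the first reduction that needs neither a curvature assumption nor a square-root term.

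Our lower bounds show that the form of the guarantee is forced. In particular, it cannot hold on every window separately, even with a factor $o(T^{1/6})$. A trade-off between agility and robustness therefore exists on single windows, but costs only a logarithm once the segments are summed.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$. A *window* is an interval of rounds, and a *segment* is a window belonging to a given partition. We assume $T\ge2$.

There is an action set $\mathcal X$ and a comparator set $\mathcal U\subseteq\mathcal X$. In round $t$, the learner chooses a distribution over actions and then observes a loss function $f_t:\mathcal X\to[0,1]$. Its loss $h_t$ is the mean of $f_t$ under this distribution. For convex losses, playing the mean action is at least as good. Our upper bounds hold for every realized sequence, so the losses may be chosen adaptively. In *tracking the best expert*, $\mathcal X=\mathcal U$ is the simplex $\Delta_K$, $f_t(x)=\langle\ell_t,x\rangle$, and a prediction $m_t\in[0,1]^K$ may precede each round.

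The best static loss on a window $J$ is $F(J)=\inf_{u\in\mathcal U}\sum_{t\in J}f_t(u)$, with $F(\emptyset)=0$. We use only two of its properties:

$$
F(J\cup J')\ge F(J)+F(J')\ \text{ for adjacent } J,J',\qquad 0\le F([a,t])-F([a,t-1])\le1. \tag{1}
$$

The *switching regret* on a partition $\mathcal P=(I_1,\dots,I_S)$ of $[T]$ is

$$
R_T(\mathcal P)=\sum_{t=1}^T h_t-\sum_{s=1}^S F(I_s).
$$

We are given algorithms $\mathcal A_1,\dots,\mathcal A_N$. *Copy* $(j,a)$ is the instance of $\mathcal A_j$ started in round $a$, and it proposes an action $x^j_{a,t}$ in each round $t\ge a$. A copy may be randomized and may use predictions or earlier data. The static regret of $\mathcal A_j$ on $J=[a,c]$ is

$$
R^j(J)=\sum_{t=a}^{c}f_t(x^j_{a,t})-F(J).
$$

We measure how well $\mathcal A_j$ suits a segment $I$ by its *worst-window regret* and by its *excess regret* over an allowance $\lambda$:

$$
r^j(I)=\max_{J\subseteq I}\big(R^j(J)\big)_+,\qquad
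X^j_\lambda(I)=\max_{\mathcal J}\sum_{J\in\mathcal J}\big(R^j(J)-\lambda\big)_+ .
$$

The second maximum ranges over families $\mathcal J$ of disjoint windows in $I$. We have $X^j_\lambda(I)=0$ whenever $\lambda\ge r^j(I)$, and

$$
\sum_k X^j_\lambda(I_k)\le X^j_\lambda(I)\quad\text{for disjoint windows } I_k\subseteq I. \tag{2}
$$

The difficulty is that small regret does not imply small variance. The loss difference between two excellent copies may oscillate in every round, and an aggregator that reacts to each oscillation pays for all of them. It should wait until a difference exceeds the scale of the copy's own regret. That scale is unknown and changes from segment to segment.

## 3 Proposed Algorithm

> **Algorithm 1: Deferred Settlement**
>
> **Require:** algorithms $\mathcal A_1,\dots,\mathcal A_N$, horizon $T$, accuracy $\epsilon\in(0,1/3]$.
>
> Set $\Lambda=\ln(84NT^2/\epsilon^2)$ and $\Theta=\{1,2,4,\dots\}\cap[1,2T/\epsilon]$. Start with $e=1$, $G=0$, and no accounts.
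>
> For $t=1,\dots,T$:
>
> 1. **Open.** Let $y^*=\max_k(w_k-\Lambda\beta_k)$ over the existing accounts, or $y^*=0$ if there are none. For each $(j,\theta)\in[N]\times\Theta$, open an account $i$ that follows copy $(j,t)$. Give it threshold $\theta_i=\theta$, temperature $\beta_i=12\theta/\epsilon$, balance $z_i=0$, and score $w_i=y^*-\Lambda\beta_i$.
> 2. **Play.** Put weight $p_i(w)$, defined in (3), on the action of account $i$. Observe $f_t$ and incur $h_t$.
> 3. **Record.** Let $b_t=F([e,t])-F([e,t-1])$. Add $b_t-h_t$ to $G$. To each $z_i$, add $b_t$ minus the loss of the action of account $i$.
> 4. **Settle.** For each $i$ with $|z_i|\ge\theta_i$, add $z_i-\epsilon|z_i|$ to $w_i$ and set $z_i=0$. The account now follows the copy of its algorithm started in round $t+1$.
> 5. **Reset.** If $G\ge0$, close all accounts and set $e=t+1$ and $G=0$.

Algorithm 1 differs from the usual aggregation of restarted copies in three ways. First, it updates a score only after a substantial gain or loss. Second, it uses a weighting rule designed to tolerate this delay at all scales. Third, it discards its state whenever doing so is free. We call the stretch between two resets an *epoch*.

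The first component is settlement. Gains are measured against $b_t$, the increase in the best static loss of the epoch. By (1), a fresh copy never falls behind this reference by more than its own static regret. Hence an account whose threshold exceeds that regret settles only gains, and smaller oscillations leave its score unchanged. The fee $\epsilon|z_i|$ pays for moving the weights.

The second component is the weighting rule

$$
p_i(w)=\int_{\mathbb R}\frac{e^{(w_i-y)/\beta_i}}{\beta_i\,(1+Z(y))^2}\,dy,
\qquad Z(y)=\sum_k e^{(w_k-y)/\beta_k}. \tag{3}
$$

The weights sum to one, because the integrands sum to the derivative of $1/(1+Z(y))$. If each score $w_k$ changes by at most $c\beta_k$, then each weight changes by a factor of at most $e^{3c}$, however different the temperatures are.

Equivalently, $p_i$ is the probability that $i$ maximizes $w_i+\beta_i(\xi_i-\xi_0)$, for independent standard Gumbel variables $\xi_0,\xi_1,\dots$. We borrow the idea of shared noise $\xi_0$ from private selection [8, 20]. See [23] for selection with unequal sensitivities and [1] for this kind of stability in online learning. Expert-dependent temperatures come from multi-scale learning [4, 6], and charging weight movement to losses follows [3].

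The third component is the reset. Because of the fees, the accounts collect only a fraction of the advantage of a switching comparator. However, $-G$ is the learner's static regret in the epoch. A large advantage soon drives it to zero, and the epoch can then be dropped at no cost against any fixed comparator. Zhang [29] also finances restarts with observed gains, in bandits. The very small weight of new accounts follows [12, 24].

The algorithm runs at most $Nt$ copies in round $t$, evaluates one value of $F$, and computes one-dimensional integrals, which we treat as exact. For $K$ experts, updating $F$ takes $O(K)$ time. Appendix A gives variants with polylogarithmically many copies per algorithm, with unknown $T$, and without access to $F$.

## 4 Regret Analysis

This section states the guarantees. Complete proofs are in Appendix B.

We first bound the regret inside one epoch.

**Lemma 1.** *Suppose that rounds $e,\dots,t$ belong to an epoch that starts in round $e$. For every partition $I_1,\dots,I_n$ of $[e,t]$, all $j_k\in[N]$, and all $\lambda_k\ge1$,*

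$$
\sum_{\tau=e}^t h_\tau-\sum_{k=1}^nF(I_k)\le\sum_{k=1}^n\Big[(1+9\epsilon)X^{j_k}_{\lambda_k}(I_k)+\frac{120\Lambda}{\epsilon^2}\lambda_k\Big].
$$

*Proof sketch.* The weights (3) are the gradient of a potential $\Phi(w)$. We track $\Psi=\Phi(w)+\langle p(w),z\rangle$, which also counts the unsettled balances. Recording changes $\Psi$ and $G$ by the same amount. Settling does not increase $\Psi$, and opening increases it negligibly. This yields $G\ge w_i+z_i-1$ for every account.

For each $I_k$, we follow the account opened in its first round with algorithm $j_k$ and threshold about $\lambda_k/\epsilon$. Each of these accounts inherits the score of the previous one, up to an entry cost. Its score then grows by nearly the comparator's advantage over the reference, minus the excess regret. Since the reset keeps $G\le1$, the total advantage cannot be large. ∎

**Remark 1 (The weighting rule).** Multi-scale mirror descent [4, 6] would use $p_i=e^{(w_i-y)/\beta_i}$ with a normalizing $y$. These weights lack the stability we need. Take two accounts with $\beta_2\ll\beta_1$ and $p_2=\beta_2/\beta_1$. Then $|\partial p_1/\partial w_2|$ has order $1/\beta_1$, whereas the fees pay only for order $p_2/\beta_1$.

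Lemma 1 gives the main theorem.

**Theorem 2 (Switching Regret).** *For every loss sequence, every partition $\mathcal P=(I_1,\dots,I_S)$ of $[T]$, all $j_s\in[N]$, and all $\lambda_s\ge1$, Algorithm 1 satisfies*

$$
R_T(\mathcal P)\le\sum_{s=1}^S\Big[(1+9\epsilon)X^{j_s}_{\lambda_s}(I_s)+\frac{240\Lambda}{\epsilon^2}\lambda_s\Big].
$$

The partition, the algorithms, and the allowances are all chosen in hindsight. The bound resembles the familiar $\eta Q+\log(KT)/\eta$, with $\lambda$ in the role of $1/\eta$. However, the variance term is replaced by regret that an arbitrary algorithm actually incurred.

Choosing the allowances turns this into a transfer principle.

**Theorem 3 (From Static Regret to Tracking).** *Let $\epsilon=1/3$, so that $\Lambda=O(\log(NT))$. The following hold with universal constants.*

*(a) For every partition, $R_T(\mathcal P)\le O(\Lambda)\sum_s\big(1+\min_j r^j(I_s)\big)$.*

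*(b) Suppose that, on a segment $I$, some algorithm satisfies $R^j(J)\le a+(\sum_{t\in J}v_t)^\gamma$ for all windows $J\subseteq I$, where $a,v_t\ge0$ and $\gamma\in(0,1]$. Then the term of $I$ in (a) can be replaced by*

$$
O\Big((1+a)\Lambda+\Big(\sum_{t\in I}v_t\Big)^{\gamma}\Lambda^{1-\gamma}\Big).
$$

*(c) On every window $I$, $\sum_{t\in I}h_t-F(I)\le O(\Lambda)\big(1+\min_j r^j([T])\big)$.*

Suppose, for instance, that one algorithm has static regret at most $R(n)\ge0$ on every window of length at most $n$. Cutting a partition at the multiples of $\lceil T/S\rceil$ gives at most $2S$ short segments. Part (a) then yields

$$
R_T(\mathcal P)=O\big(S\,(1+R(\lceil T/S\rceil))\log T\big)\quad\text{for all } S \text{ simultaneously}.
$$

For general losses, the reductions in [10, 17, 22] give such a bound only when $R(n)$ is at least of order $\sqrt n$, up to logarithms. Part (c) extends the logarithmic-overhead adaptive regret guarantee of [14] from exp-concave losses to all bounded losses. The list of algorithms may mix unrelated guarantees, such as those for few leader changes [11], small gradient variation [7], and curved action sets [16]. Each segment is charged the best guarantee that holds on its windows.

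We now return to learning rates in OMS. Optimistic Hedge with rate $\eta$, started in round $a$, plays weights proportional to $\exp(-\eta(m_t(i)+\sum_{\tau=a}^{t-1}\ell_\tau(i)))$. Let $\mathcal H$ contain this algorithm for every real $\eta\in[0,T]$, together with the $K$ algorithms that always play the same expert.

**Theorem 4 (Best Learning Rate and Path-Length Regret Bound).** *In tracking the best expert, Algorithm 1 with a list of $T^3+K+1$ members of $\mathcal H$ has the following guarantees, where $C=O(\epsilon^{-2}\log(KT/\epsilon))$. For every partition,*

$$
R_T(\mathcal P)\le\sum_s\ \inf_{\mathcal A\in\mathcal H,\ \lambda\ge1}\big[(1+9\epsilon)X^{\mathcal A}_\lambda(I_s)+C\lambda\big].
$$

*For all $u_1,\dots,u_T\in\Delta_K$, with $V=1+\sum_{t\ge2}\|u_t-u_{t-1}\|_1$,*

$$
\sum_t\big(h_t-\langle\ell_t,u_t\rangle\big)\le\inf_{\mathcal A\in\mathcal H,\ \lambda\ge1}\big[(1+9\epsilon)X^{\mathcal A}_\lambda([T])+C\lambda V\big].
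$$

Optimistic Hedge has regret at most $(\ln K)/\eta+\eta\sum_{t\in J}\|\ell_t-m_t\|_\infty^2$ on a window $J$ [25]. Taking $\lambda=1+(\ln K)/\eta$ recovers the usual worst-case and second-order rates up to logarithmic factors.

The bound can also be far smaller. Suppose that in each segment two experts receive the loss pairs $(0,1)$ and $(1,0)$ in a fresh random order every two rounds, while all other experts receive loss $1$. For either of the two and for any predictions, $\mathbb E Q_s=\Omega(|I_s|)$. The bounds of [6, 26] then have order at least $\sum_s\sqrt{|I_s|}$. Always playing either expert has worst-window regret at most $2$, so Theorem 4 with $\epsilon=1/3$ gives $O(S\log(KT))$.

**Remark 2 (Comparison with [26]).** Our theorems do not imply those of [26]. Their $Q_s$ involves only the comparator's prediction errors, and their conditional bound avoids a logarithmic cost per segment. The next theorem shows that a reduction as general as ours can have neither feature.

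**Theorem 5 (Necessity of the Form of the Bound).** *The following hold for every learner, in expectation if the learner is randomized.*

*(a) The factor in Theorem 3(a) must be $\Omega(\log(T/S))$, even for $N=1$. It must be $\Omega(\log N)$, even for $S=1$, if $T\ge\log_2N$.*

*(b) Suppose that $r^j(I_s)$ is taken only over the prefixes of $I_s$, or only against the best comparator of $I_s$. Then the factor must be $\Omega(\sqrt T)$, even for $N=2$.*

*(c) If $\sum_{t\in I}h_t-F(I)\le c\,(1+\min_jr^j(I))$ holds on every window $I$ of every sequence, then $c=\Omega(T^{1/6})$, even for $N=3$.*

*Proof sketch.* Part (a) uses the classical long-run and halving constructions. In (b), an algorithm can be lucky on pure noise. In (c), one algorithm earns small gains hidden in noise. A learner that must keep its regret small on each window cannot collect them, but needs them to compete over the whole horizon. ∎

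## 5 Conclusion

We showed that one learner can match the worst-window regret of the best algorithm in every regime, up to an optimal logarithmic factor. For bounded losses with full information, a static analysis that holds on every window therefore already gives a tuning-free tracking algorithm. Our results are theoretical. The constants are large, and we have not evaluated the algorithm empirically. It remains open whether polylogarithmically many copies suffice for the single logarithm in Theorem 2.

## A Generalization for Practical Use

### A.1 Fewer Copies

Let $\nu(n)$ be the largest power of two dividing $n$. An account opened in the $n$-th round of an epoch now lives for $\nu(n)$ rounds. It is deleted just after the opening step of the following round.

For each value of $\nu$, the live accounts share a single opening round. Thus $O(N\log T\log(T/\epsilon))$ accounts, and at most as many copies, are live.

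Deletion does not increase $\Psi$ (Lemma 6), so Lemma 7 remains valid. The proof of Lemma 1 needs an account only during its own segment and at the next opening step. Since $\nu(n+\nu(n))\ge2\nu(n)$, every window in an epoch splits into at most $1+\log_2T$ pieces, each a prefix of a lifetime. We apply the proof to these pieces and use (2). Theorem 2 follows with its second term multiplied by $1+\log_2T$.

### A.2 Unknown Horizon

Fix $\epsilon$ and run Algorithm 1 on successive blocks of lengths $T_k=(2N)^{2^k}$, $k\ge0$. Block $k$ has $\Lambda=O(2^k\log(2N))$. Over the blocks that meet $[T]$, these values sum to $O(\log(NT))$. Apply Theorem 2 in each block and use (1) and (2). Only the constant in the second term changes.

### A.3 No Access to the Best Static Loss

Suppose that each copy reports a number $c^j(J)\ge(R^j(J))_+$ that does not decrease as $J$ is extended to the right. Write $H^j(J)$ for the copy's loss on $J$, and define

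$$
\widetilde F(I)=\max_{\mathcal J}\sum_{J\in\mathcal J}\max_j\big(H^j(J)-c^j(J)\big),
$$

where $\mathcal J$ ranges over possibly empty families of disjoint windows in $I$. Dynamic programming computes $\widetilde F$ from the copies alone.

Taking unions of families shows that $\widetilde F$ is superadditive, and it is monotone under inclusion. Removing the last round from an optimal family lowers its value by at most $1$. Hence $\widetilde F$ satisfies (1). Moreover, $\widetilde F\le F$ and $H^j(J)-\widetilde F(J)\le c^j(J)$. Running Algorithm 1 with $\widetilde F$ therefore gives Theorems 2 and 3 with $c^j$ in place of $R^j$.

## B Missing Proofs

### B.1 Useful Lemmas

For a nonempty finite set of accounts, define

$$
\Phi(w)=\int_{\mathbb R}\Big(\mathbf 1[y>0]-\frac1{1+Z(y)}\Big)dy,\qquad
\Psi(w,z)=\Phi(w)+\sum_ip_i(w)z_i .
$$

Thus $\Phi$ is the mean of the distribution with distribution function $1/(1+Z(y))$. The integrand and its derivatives in $w$ decay exponentially in $|y|$, locally uniformly in $w$. Hence $\Phi$ is smooth and $\nabla\Phi=p$.

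**Lemma 6.** *Suppose that $|z_k|\le2\theta_k$ for all $k$. Then, for every $i$,*

$$
(1-\epsilon/2)\,p_i\le\frac{\partial\Psi}{\partial w_i}\le(1+\epsilon/2)\,p_i. \tag{4}
$$

*Deleting an account, when another remains, does not increase $\Psi$. Moreover, $\Psi\ge w_i+z_i$ for every $i$.*

*Proof.* Write $E_k=e^{(w_k-y)/\beta_k}$. By the symmetry of $\nabla^2\Phi$,

$$
\frac{\partial\Psi}{\partial w_i}-p_i=\sum_kz_k\frac{\partial p_i}{\partial w_k}
=\int_{\mathbb R}\frac{E_i}{\beta_i(1+Z)^2}\Big(\frac{z_i}{\beta_i}-\frac{2\sum_kE_kz_k/\beta_k}{1+Z}\Big)dy .
$$

Since $|z_k|/\beta_k\le\epsilon/6$, the parenthesis is at most $\epsilon/2$ in absolute value. This proves (4).

Now let $w_i\to-\infty$. By monotone convergence, $\Phi$ and the weights $p_k$ with $k\ne i$ tend to their values without account $i$. Consequently $p_i\to0$. By (4), $\Psi$ decreases along the way, which proves the second claim.

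Finally, delete all accounts except $i$. The remaining distribution is logistic with mean $w_i$, and $p_i=1$. Hence $\Psi\ge w_i+z_i$. ∎

**Lemma 7.** *After the settlement step of every round, $G\ge w_i+z_i-1$ for every account $i$.*

*Proof.* Every round starts with $|z_i|<\theta_i$ and changes $z_i$ by at most $1\le\theta_i$. Thus Lemma 6 always applies, and it suffices to prove $\Psi\le G+1$. We examine the three steps that change $\Psi$.

*Opening.* Let $\delta=e^{-\Lambda}=\epsilon^2/(84NT^2)$. Every temperature is at most $24T/\epsilon^2$, and the temperatures of the new accounts sum to at most $48NT/\epsilon^2$. Let $Z$ be the sum in (3) over the old accounts. The sum over the new accounts is $Z'(y)=\delta\sum_{i\text{ new}}e^{(y^*-y)/\beta_i}$.

In the first round of an epoch, $\Psi=\Phi\le\int_0^\infty Z'\le48NT\delta/\epsilon^2\le1/T$.

In a later round, the account $k$ attaining $y^*$ gives $Z(y)\ge\delta^{-1}e^{(y^*-y)/\beta_k}$. The increase of $\Phi$ is therefore

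$$
\int_{\mathbb R}\Big(\frac1{1+Z}-\frac1{1+Z+Z'}\Big)dy
\le\int_{-\infty}^{y^*}\frac{dy}Z+\int_{y^*}^\infty Z'\,dy
\le\delta\beta_k+\delta\sum_{i\text{ new}}\beta_i\le\frac{72NT\delta}{\epsilon^2}.
$$

Raise the new scores from $-\infty$ one at a time. By (4), $\Psi$ increases by at most $7/6$ times the increase of $\Phi$, hence by at most $1/T$.

*Recording.* The scores are fixed, so $\Psi$ changes by the $p$-average of the balance increments. This average is $b_t-h_t$, which is also the change of $G$.

*Settling.* Settle one account at a time. If its balance is $\zeta$, move along the path $z_i=(1-\sigma)\zeta$, $w_i=w_i^{\rm old}+\sigma(\zeta-\epsilon|\zeta|)$ for $\sigma\in[0,1]$. Since $\partial\Psi/\partial z_i=p_i$, (4) gives

$$
\frac{d\Psi}{d\sigma}\le
\begin{cases}
p_i\zeta\,\big[(1+\epsilon/2)(1-\epsilon)-1\big]\le0&\text{if }\zeta>0,\\[2pt]
p_i|\zeta|\,\big[1-(1-\epsilon/2)(1+\epsilon)\big]\le0&\text{if }\zeta<0.
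\end{cases}
$$

An epoch has at most $T$ opening steps, so $\Psi\le G+1$. ∎

### B.2 Proof of Lemma 1

We may assume $\lambda_k\le T$, because $X^j_T=0$. Let $\kappa=(1+\epsilon)/(1-\epsilon)$. Since $\epsilon\le1/3$, we have $\kappa\le2$ and $\kappa^2\le1+9\epsilon$.

For a window $J=[a,c]$ in the epoch, define the *advantage* $A(J)=\sum_{\tau\in J}b_\tau-F(J)$. By (1),

$$
A(J)=F([e,c])-F([e,a-1])-F(J)\ge0 .
$$

Also by (1), the advantage of a window is at most the sum of the advantages of the pieces of any partition of it.

**Growth of one score.** Fix $k$. Consider the account opened in the first round of $I_k$ with algorithm $j_k$ and threshold $\theta_k\in[\lambda_k/\epsilon,2\lambda_k/\epsilon)$. Such a threshold belongs to $\Theta$. Write $\beta_k$ for its temperature.

The settlements of this account split $I_k$ into windows, and on each window it follows a copy started in the window's first round. For one such window $J$, let $x=(R^{j_k}(J)-\lambda_k)_+$. The balance accumulated on $J$ is

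$$
\zeta=A(J)-R^{j_k}(J)\ge A(J)-x-\lambda_k .
$$

*Case 1: a settled gain ($\zeta\ge\theta_k$).* Here $\lambda_k\le\epsilon\zeta$, so $(1+\epsilon)\zeta\ge A(J)-x$. The score changes by $(1-\epsilon)\zeta\ge(A(J)-x)/\kappa\ge A(J)/\kappa-\kappa x$.

*Case 2: a settled loss ($\zeta\le-\theta_k$).* Here $\lambda_k\le-\epsilon\zeta$, so $(1-\epsilon)\zeta\ge A(J)-x$. The score changes by $(1+\epsilon)\zeta\ge\kappa(A(J)-x)\ge A(J)/\kappa-\kappa x$, where we used $A(J)\ge0$.

*Case 3: no settlement.* This can occur only for the last window. The score is unchanged, and $A(J)-x\le\zeta+\lambda_k\le2\theta_k$. Hence $0\ge A(J)/\kappa-\kappa x-2\theta_k$.

The windows are disjoint, so their values of $x$ sum to at most $X_k:=X^{j_k}_{\lambda_k}(I_k)$. The score therefore changes during $I_k$ by at least

$$
A(I_k)/\kappa-\kappa X_k-2\theta_k . \tag{5}
$$

**Chaining the accounts.** Let $W_k$ be the score of this account at the end of $I_k$. The first account opens with score $-\Lambda\beta_1$. For $k\ge2$, the definition of $y^*$ shows that the $k$-th opens with score at least $W_{k-1}-\Lambda\beta_{k-1}-\Lambda\beta_k$. Adding (5) over $k$ gives

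$$
W_n\ge\Lambda\beta_n+\sum_{k=1}^n\big(A(I_k)/\kappa-\kappa X_k-2\theta_k-2\Lambda\beta_k\big).
$$

Let $G$ denote its value in round $t$ before any reset, and let $A=\sum_kA(I_k)$. Lemma 7 gives $G\ge W_n-\theta_n-1$. Since $\Lambda\beta_k\ge36\theta_k\ge36$,

$$
G\ge\frac A\kappa-\kappa\sum_kX_k-2.1\,\Lambda\sum_k\beta_k . \tag{6}
$$

**Final bound.** We had $G\le0$ before round $t$, so now $G\le1$. The left-hand side of the lemma equals $A-G$. By (6),

$$
A-G\le(\kappa-1)G+\kappa^2\sum_kX_k+4.2\,\Lambda\sum_k\beta_k\le(1+9\epsilon)\sum_kX_k+5\Lambda\sum_k\beta_k .
$$

Substituting $\beta_k\le24\lambda_k/\epsilon^2$ completes the proof. ∎

### B.3 Proof of Theorem 2

By (1),

$$
R_T(\mathcal P)\le\sum_{\text{epochs }E}\Big(\sum_{t\in E}h_t-\sum_sF(E\cap I_s)\Big).
$$

If $E$ lies within one segment and ends with a reset, its term is $-G\le0$. Apply Lemma 1 to every other epoch, using $(j_s,\lambda_s)$ on each nonempty piece $E\cap I_s$.

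Such an epoch either crosses a segment boundary or contains round $T$. Hence, if it meets $I_s$, it contains the first or the last round of $I_s$. Each segment therefore contributes at most two pieces. By (2), their excess regrets sum to at most $X^{j_s}_{\lambda_s}(I_s)$. ∎

### B.4 Proof of Theorem 3

(a) Choose $j_s$ to minimize $r^j(I_s)$, and set $\lambda_s=1+r^{j_s}(I_s)$. All excess terms in Theorem 2 vanish.

(b) Let $v=\sum_{t\in I}v_t$. If $v=0$, take $\lambda=1+a$. Otherwise, let $\mu=v/\Lambda$ and $\lambda=1+a+\mu^\gamma$. Every $x\ge0$ satisfies $x^\gamma\le\mu^\gamma+\mu^{\gamma-1}x$, as one sees by separating $x\le\mu$ from $x>\mu$. Hence $X^j_\lambda(I)\le\mu^{\gamma-1}v=v^\gamma\Lambda^{1-\gamma}$. Also, $\Lambda\lambda=(1+a)\Lambda+v^\gamma\Lambda^{1-\gamma}$. Apply Theorem 2.

(c) Choose $j$ to minimize $r^j([T])$, and set $\lambda=1+r^j([T])$. Split $I$ at the epoch boundaries. By (1), it suffices to sum the static regrets of the pieces. A whole epoch that ends with a reset contributes at most zero, which leaves at most two pieces.

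Let $[a,c]$ be such a piece, in an epoch starting at $e$. If $a=e$, apply Lemma 1 directly. Otherwise, apply it to the partition $[e,a-1],[a,c]$. The static regret on $[e,a-1]$ is positive, because no reset occurred in round $a-1$, so it can be dropped. In both cases, the piece contributes $O(\Lambda\lambda)$. ∎

### B.5 Proof of Theorem 4

Use the $K$ constant algorithms and the rates $0,T^{-2},2T^{-2},\dots,T$.

Consider the loss of a copy of optimistic Hedge in round $t$. Its derivative in $\eta$ is minus the covariance, under its weights, of $\ell_t(i)\in[0,1]$ and $m_t(i)+\sum_{\tau=a}^{t-1}\ell_\tau(i)\in[0,T]$. This is at most $T$ in absolute value. Rounding $\eta$ to the grid thus changes each loss by at most $1/T$, and each excess regret by at most $1$. Theorem 2 gives the first claim.

For the second claim, draw a Markov chain of experts $i_t$ with marginals $u_t$, coupling consecutive marginals maximally. Then $\Pr(i_t\ne i_{t-1})=\|u_t-u_{t-1}\|_1/2$, so the expected number of constant segments is at most $V$. Apply the first claim to these segments with the same $(\mathcal A,\lambda)$ throughout. Then use (2) and take expectations. ∎

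### B.6 Proof of Theorem 5

Replacing a randomized learner by its mean distribution preserves its expected loss on every fixed sequence. We may therefore assume that its distribution is a function of the past.

**Part (a).** Let $\mathcal X=[0,1]$, $\mathcal U=\{1/2,1\}$, and $f_t(x)=(x-y_t)^2$ with independent fair bits $y_t$. These losses are $1/2$-exp-concave, so the exponentially weighted average has static regret at most $2\ln2$ on every window [5, Section 3.3].

Every learner has expected loss at least $T/4$. Take $S$ disjoint blocks of length $n=\lfloor T/S\rfloor$, and let $k=\lfloor\frac12\log_2n\rfloor$. For large $n$, a block contains $k$ consecutive ones with probability at least $1-(1-2^{-k})^{\lfloor n/k\rfloor}\ge1/2$. Consider the comparator that plays $1$ on one such run per block and $1/2$ elsewhere. It has at most $3S$ segments and expected loss at most $T/4-Sk/8$. This proves the first claim.

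For the second, take $2^m$ experts with $m=\lfloor\log_2N\rfloor$, and use the constant algorithms. In each of $m$ rounds, eliminate the half of the surviving experts that has the larger learner weight. Eliminated experts receive loss $1$ and survivors receive loss $0$. All later losses are zero. The learner loses at least $m/2$, while the last survivor has loss zero and $r^j([T])=0$.

**Part (b).** Use two experts and the two constant algorithms. Call a round *random* if its losses are $(0,1)$ or $(1,0)$ with equal probability. If all rounds are random, the expected static regret is $\Omega(\sqrt T)$. Yet one algorithm has zero regret against the best expert on every window. This settles the comparator variant.

For the prefix variant, use $n=\lfloor T/2\rfloor$ rounds with losses $(0,1)$, followed by $n$ random rounds. Any remaining round has zero losses. Let $B_k$ be the lead that expert 1 gains in the first $k$ random rounds, and let $\tau$ maximize $B_k$ over $0\le k\le n$. Cut after round $n+\tau$. Expert 1 is best on every prefix of the first segment, and expert 2 is best on every prefix of the second. Both prefix regrets are thus zero. The comparator loses $n/2-B_\tau+B_n/2$, while the learner's expected loss is at least $n/2$. The expected regret is at least $\mathbb E\max_kB_k=\Omega(\sqrt n)$.

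**Part (c).** Let $\mathcal X=\{1,2,3\}$ and $\mathcal U=\{1,2\}$, and use the three constant algorithms. Let $n=\lfloor(T/4)^{1/3}\rfloor$, and call $1/2$ minus a loss a *gain*. A *stopped walk* is a fair $\pm1$ walk stopped on reaching $\pm n$ or after $2n^2$ steps. The exit time has mean $n^2$, so the walk ends at $n$, and likewise at $-n$, with probability at least $1/4$. We build $n$ cycles, each consisting of two blocks.

In the first block, actions 1 and 2 gain nothing, and action 3 gains half the step of a stopped walk. On this window $r^1=0$. Hence the learner's total gain $g$ is at least $-c$ on every path. Given the past, $\mathbb E[g+c]=c$. Therefore some path ending at $n$ has $g\le3c$, and we use that path.

In the second block, action 3 gains nothing. Action 1 gains half the step of an independent stopped walk, and action 2 gains the opposite amount. The learner's expected gain is zero. Let $Y_k$ be the endpoint of this walk in cycle $k$.

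The cycles take at most $4n^3$ rounds, and all later gains are zero. The variables $Y_k$ are independent and symmetric, with $\mathbb E|Y_k|\ge n/2$. By Khintchine's inequality and Cauchy–Schwarz, the expected gain of the best comparator is

$$
\frac12\,\mathbb E\Big|\sum_kY_k\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_kY_k^2\Big)^{1/2}\ge\frac{n^{3/2}}{4\sqrt2}\ge\frac{n^{3/2}}6 .
$$

The learner's expected gain is at most $3cn$.

Over a complete cycle, action 3 gains $n/2$ and each comparator gains at most $n/2$. A window contains at most two incomplete cycles, and action 3 has regret at most $2n$ on each. Hence $r^3([T])\le4n$. The assumed guarantee on $[T]$ gives $n^{3/2}/6-3cn\le c(1+4n)$. Thus $c\ge\sqrt n/48=\Omega(T^{1/6})$. ∎
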